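# How much nostalgia? Weighing past gradients on sparse features, and the golden ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Nostalgic Adam (NosAdam) gives old gradients more weight than new ones in the second moment estimate. Its known guarantee, $O(\sqrt T)$ regret, also holds with equal weights. We ask whether nostalgia can improve the rate, and by how much. We study stochastic convex problems with quadratic growth in which feature $i$ occurs with an unknown frequency $p_i$. The weights of AdaGrad, Adam and AdamNC cannot improve the exponent in the classical regret bound $\sum_i(p_iT)^{1/2}$, however the step sizes are scheduled. NosAdam with weights $k^{-\gamma}$, $\gamma=\sqrt5-1$, lowers the exponent to $(3-\sqrt5)/2\approx0.382$, and no nostalgic schedule does better. This second barrier disappears if large weights may occur at any time. Suitable random weights give regret $O(\sum_i\log^3(8+p_iT))$ with no change to the update rule.

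## 1 Introduction

Many adaptive first-order methods have the form

$$x_{t+1}=x_t-\alpha_t\frac{m_t}{\sqrt{v_t}},\qquad v_t=\sum_{k=1}^t\frac{b_k}{B_t}g_k^2,\qquad B_t=\sum_{k=1}^tb_k, \tag{1}$$

where $g_k$ is the $k$-th gradient, $m_t$ is the momentum, and all operations are element-wise. AdaGrad [Duchi et al., 2011] has $b_k=1$, and Adam [Kingma and Ba, 2015] has $b_k=\beta_2^{-k}$.

Reddi et al. [2018] traced the divergence of Adam to decreases of the inverse learning rate $\sqrt{v_t}/\alpha_t$. Huang et al. [2018] observed that, for $\alpha_t=\alpha/\sqrt t$, these are excluded when

$$B_t/t\ \text{ is non-increasing.} \tag{2}$$

We call such weights *nostalgic*. Their main example, NosAdam-HH, uses the hyperharmonic weights $b_k=k^{-\gamma}$. They suggested, on experimental grounds, that a nostalgic $v_t$ reflects the geometry of the data better. Their regret bound, however, has the same order as that of AdaGrad.

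This raises a question that we have not seen addressed. *Does nostalgia ever give a rate that cannot be reached by tuning the step sizes without it? If so, how much nostalgia is best?*

We answer it for sparse features, the setting for which AdaGrad was designed. Feature $i$ is seen about $p_iT$ times in $T$ rounds. We look for the smallest $\lambda$ such that it contributes only $O((p_iT)^\lambda)$ to the regret, for all frequencies at once. Under quadratic growth we prove three results.

- NosAdam-HH with $\gamma=\sqrt5-1$ attains
$$\lambda_*=\frac{3-\sqrt5}{2},$$
the inverse square of the golden ratio. It needs no knowledge of the frequencies, the horizon or the problem constants.
- No nostalgic weights attain $\lambda<\lambda_*$. The usual weights, and hyperharmonic weights with $\gamma\le1$, do not attain any $\lambda<1/2$. Both lower bounds allow arbitrary bounded step sizes chosen with knowledge of the horizon.
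- Random heavy-tailed weights attain every $\lambda>0$. They also give polylogarithmic regret on arbitrary strongly convex loss sequences, with the square root in (1) kept.

## 2 Related Work

**Weighted second moments** The closest work is Huang et al. [2018], whose algorithm we use unchanged. Other weightings were studied by Reddi et al. [2018], Shen et al. [2018] and Zhong et al. [2021]. These papers give sufficient conditions for rates of order $1/\sqrt T$, up to logarithms. We know of no earlier separation in favour of decreasing weights on sparse problems.

**Sparse features** AdaGrad has regret $O(\sum_i\sqrt{p_iT})$, which is minimax optimal without a growth condition [Duchi et al., 2013]. Li et al. [2021] obtain learning rates proportional to $p_i^{-1/2}$ from explicit counters. Kunstner and Bach [2025] derive scaling laws for deterministic gradient descent and sign descent under Zipf frequencies.

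**Fast rates** Logarithmic regret is available outside the family (1). Online gradient descent attains it for strongly convex losses [Hazan et al., 2007]. SC-Adagrad [Mukkamala and Hein, 2017] and SAdam [Wang et al., 2020] attain it coordinate-wise by removing the square root. MetaGrad [van Erven et al., 2021] obtains fast rates by aggregating many learning rates. We do not improve on these rates. We determine what the weights alone can do, and improve on the exponent $1/2$ within the family (1).

**Techniques** We treat constant momentum by the decomposition of Alacaoglu et al. [2020], and cancel the growth of the inverse learning rate against curvature as in Hazan et al. [2007]. Estimating a count from a sum dominated by its largest term is an idea from streaming algorithms [Flajolet and Martin, 1985; Indyk, 2006]. Our random weights are modelled on the Flajolet–Martin counter.

## 3 Algorithm

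Let $\mathcal F\subset\mathbb R^d$ be a closed box with sides of length at most $D$. On a box, projection in a diagonal metric is coordinate-wise clipping, denoted by $\mathcal P_{\mathcal F}$. We use the convention $0/0=0$.

**Algorithm 1** NosAdam [Huang et al., 2018]

> **Input:** $x_1\in\mathcal F$, $\beta_1\in[0,1)$, a schedule $\alpha_t,b_t>0$, and $m_0=v_0=0$, $B_0=0$
> **for** $t=1$ **to** $T$ **do**
> $\quad g_t=\nabla f_t(x_t)$, $\ B_t=B_{t-1}+b_t$, $\ \beta_{2,t}=B_{t-1}/B_t$
> $\quad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
> $\quad v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2$
> $\quad x_{t+1}=\mathcal P_{\mathcal F}(x_t-\alpha_tm_t/\sqrt{v_t})$
> **end for**

Our first schedule is NosAdam-HH with summable weights:

$$b_t=t^{-\gamma},\qquad \alpha_t=\alpha\sqrt{b_t/B_t},\qquad 1<\gamma<2. \tag{3}$$

Here is an informal account of why it helps. If $v_t$ obeys a law of large numbers, a feature of frequency $p$ has $v_t\approx p$ and learning rate $\alpha_t/\sqrt p$. This is a function of the feature's own sample size $n=pt$ only when $\alpha_t\propto t^{-1/2}$. A faster decay reduces the noise in frequent features, but rare features then stop being learned.

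With summable weights, $v_t$ is dominated by the first occurrences of the feature, near time $1/p$. Hence $v_t\approx p^\gamma$ and the learning rate is about $n^{-\gamma/2}$. Every feature now gets the faster decay, and noise costs $n^{1-\gamma/2}$.

The risk is that a rare feature appears early and is mistaken for a frequent one. With probability about $n^{1-2/\gamma}$ it then hardly moves during its first $n$ occurrences, which costs $n^{2-2/\gamma}$ in expectation. The two costs agree when $\gamma^2+2\gamma=4$, that is, at $\gamma=\sqrt5-1$.

Our second schedule spreads the large weights over time. Let $J_1,J_2,\dots$ be independent of each other and of the data, with $\mathbb P(J_t=j)=2^{-j}$ for $j\ge1$. Set

$$\omega_t=2^{J_t}/J_t^2,\qquad b_t=\omega_t^2,\qquad \alpha_t=\alpha/\sqrt{B_t}. \tag{4}$$

One number is drawn per round and shared by all coordinates. Under both (3) and (4), $\sqrt{v_t}/\alpha_t$ is non-decreasing, as Reddi et al. [2018] require.

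For comparison, call weights *$L$-mild* if, for all $t\le T$,

$$\sum_{k\le t}\min\{b_k,b_t\}\ge\frac{B_t}{L},\qquad \sum_{k\le t}\beta_1^{t-k}\sqrt{B_t/B_k}\le L. \tag{5}$$

We say *mild* when $L$ does not depend on $T$. The first condition limits nostalgia. It holds with $L=1$ for all non-decreasing weights. For $b_k=k^{-\gamma}$ it holds with $L=1/(1-\gamma)$ if $0\le\gamma<1$, and with $L=1+\log T$ if $\gamma=1$.

The second condition is automatic for $\beta_1=0$. Since $t/k\le1+t-k$, it also holds with a constant $L$ whenever $B_t/B_k\le C(t/k)^r\beta_2^{-(t-k)}$ for some constants $C,r$ and $\beta_1^2<\beta_2\le1$. This covers all power weights, and Adam under the usual condition $\beta_1<\sqrt{\beta_2}$. In particular, AdaGrad, RMSProp, AdamNC with $\beta_{2,t}=1-1/t$, and the values $\gamma\in\{0.05,0.1\}$ tested by Huang et al. are all mild.

## 4 Convergence Analysis

Let $(f_t,\xi_t)$ be i.i.d., where $f_t$ is a convex loss and $\xi_t\in\{0,1\}^d$ marks the active features. The coordinates of $\xi_t$ may be dependent, and $\nabla f_t$ may be a measurable choice of subgradient. Put $p_i=\mathbb P(\xi_{t,i}=1)>0$ and $F=\mathbb Ef_t$, and let $x^*$ minimize $F$ on $\mathcal F$. We assume that there are $G,\sigma,\kappa,\mu>0$ such that, for all $x\in\mathcal F$ and all $i$,

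- **(A1)** $|\partial_if_t(x)|\le G\xi_{t,i}$;
- **(A2)** $\mathbb P(|\partial_if_t(x)|\ge\sigma)\ge\kappa p_i$;
- **(A3)** $F(x)-F(x^*)\ge\mu\sum_ip_i(x_i-x_i^*)^2$.

Neither smoothness nor separability is assumed. An example is logistic regression on $[-1,1]^d$ with binary feature vector $\xi_t$, a bounded number of active features, and $\mathbb E\xi_t\xi_t^\top\succeq c\operatorname{diag}(p)$ for some $c>0$.

We measure the expected regret against $x^*$,

$$R_T=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big)=\sum_{t=1}^T\mathbb E\big[F(x_t)-F(x^*)\big].$$

Write $\phi_\lambda(n)=\min\{n,n^\lambda\}$ for $0<\lambda<1$. In upper bounds, $C$ may depend on $\alpha,\beta_1,\gamma,D,G,\sigma,\kappa,\mu$, but never on $T$, $d$ or the $p_i$.

**Theorem 1** (Regret of NosAdam-HH). *Assume (A1)–(A3). For every $\alpha>0$ and $\beta_1\in[0,1)$, schedule (3) satisfies*

$$R_T\le C\sum_{i=1}^d\Big[\phi_{1-\gamma/2}(p_iT)+\phi_{2-2/\gamma}\big(\min\{p_iT,\ p_i^{-\gamma/(2-\gamma)}\}\big)\Big].$$

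*In particular, $\gamma=\sqrt5-1$ gives $R_T\le C\sum_i\phi_{\lambda_*}(p_iT)$.*

The lower bounds use linear losses. For $p\in(0,1]$, consider

$$\mathcal F=[0,1],\qquad x_1=1,\qquad f_t(x)=\xi_t\epsilon_tx, \tag{6}$$

where $\xi_t$ is Bernoulli($p$) and $\epsilon_t$ is an independent sign with $\mathbb P(\epsilon_t=1)=2/3$. Then $F(x)=px/3$, and (A1)–(A3) hold with $G=\sigma=\kappa=1$ and $\mu=1/3$. Denote the regret by $r_T(p)$.

For $0<q<1$, the *Zipf problem* $\mathcal Z_q$ is the product of independent copies of (6) with $p_i=i^{-1/q}$, $i\ge1$. Its regret is $R_T=\sum_ir_T(p_i)$. Our upper bounds apply to it by letting $d\to\infty$. Splitting the sum at $i=T^q$ gives

$$\sum_i\phi_\lambda(p_iT)=\begin{cases}O(T^{\max\{q,\lambda\}}),&\lambda\ne q,\\ O(T^q\log T),&\lambda=q.\end{cases} \tag{7}$$

**Theorem 2** (Lower bounds). *Fix $q\in(0,1)$, $\beta_1\in[0,1)$ and $\bar\alpha>0$. There is $c>0$ such that the following holds on $\mathcal Z_q$, for every $T$ and every schedule with $\alpha_t\le\bar\alpha$.*

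1. *If the weights are $L$-mild, then $R_T\ge c\,T^{1/(3-2q)}/L$.*
2. *If the weights are nostalgic and $q\le\lambda_*$, then $R_T\ge c\,T^{1/(2-q)^2}/\log(2T)$.*

**Remark:** The schedule may depend on $T$ and $q$. By conditioning, it may also be random, provided that it is independent of the data and every realization satisfies the hypotheses. For $\beta_1=0$ no bound on $\alpha_t$ is needed, because replacing $\alpha_t$ by $\min\{1,\alpha_t\}$ does not change the iterates on (6). The proof also allows any denominator lying between $\sqrt{v_t}$ and a constant. It therefore covers the usual stabilizing constant and the running maximum of AMSGrad.

Say that a family of schedules, one for each $T$ and with uniformly bounded step sizes, *has exponent $\lambda$* if $R_T\le C\sum_i\phi_\lambda(p_iT)$ on all problems satisfying (A1)–(A3).

**Corollary 1** (Optimal exponents). *The smallest exponent attainable with mild weights is $1/2$. The smallest exponent attainable with nostalgic weights is $\lambda_*=(3-\sqrt5)/2$.*

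*Proof.* Equal weights with $\alpha_t=\alpha/\sqrt t$ attain $1/2$ [Duchi et al., 2011]; see the remark after Lemma 4 for the case with momentum. Theorem 1 attains $\lambda_*$.

Conversely, by (7), exponent $\lambda$ implies $R_T=O(T^\lambda\log T)$ on $\mathcal Z_\lambda$. We have

$$1-\lambda(3-2\lambda)=(1-\lambda)(1-2\lambda),\qquad 1-\lambda(2-\lambda)^2=(1-\lambda)(\lambda^2-3\lambda+1).$$

The first expression is positive for $\lambda<1/2$, and the second for $\lambda<\lambda_*$. In each case Theorem 2 gives a contradiction. □

The same contradiction arises for $L=O(\log T)$. So NosAdam-HH can go below exponent $1/2$ only if its weights are summable.

Both barriers fail for general weights. Let $\psi(n)=\min\{n,\log^3(8+n)\}$, which is increasing and concave on $[0,\infty)$.

**Theorem 3** (Random weights). *Use schedule (4) with any $\beta_1\in[0,1)$.*

1. *Under (A1)–(A3), every $\alpha>0$ gives $R_T\le C\sum_i\psi(p_iT)$. If $\alpha\ge2G/\mu$, then (A2) is not needed.*
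2. *Let $f_1,\dots,f_T$ be any fixed sequence of $\mu$-strongly convex losses with $\|\nabla f_t\|_\infty\le G$, and let $\alpha\ge2G/\mu$. Then, for an absolute constant $C_0$,*

$$\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal F}\sum_{t=1}^Tf_t(x)\le\frac{dG}{1-\beta_1}\big(D+C_0\alpha\log^3(8+T)\big).$$

Theorem 2 is proved in Appendix A, and Theorems 1 and 3 in Appendix B.

## 5 Comparison on Zipf Features

In place of experiments, we compare the proved rates on $\mathcal Z_q$.

The benchmark is $T^q$. A feature with $p_i\le1/(2T)$ remains unseen with probability at least $1/2$, and these features have total frequency of order $T^{q-1}$. Every schedule therefore has regret $\Omega(T^q)$. So does every algorithm, on average, if the sign of each coordinate's losses is flipped at random in advance. AdaGrad meets the benchmark for $q>1/2$, so we take $q<1/2$.

| Weights, with the best step sizes | $\lambda_*<q<1/2$ | $0<q<\lambda_*$ |
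|---|---|---|
| Mild | $\Omega(T^{1/(3-2q)})$ | $\Omega(T^{1/(3-2q)})$ |
| Best nostalgic | $\Theta(T^q)$ | $O(T^{1/(3-q)})$ and $\Omega(T^{1/(2-q)^2}/\log T)$ |
| Random, as in (4) | $\Theta(T^q)$ | $\Theta(T^q)$ |

All entries except $O(T^{1/(3-q)})$ follow directly from the benchmark, Theorems 1–3 and (7). For that entry, put $\lambda=1/(3-q)$ and $\gamma=2(1-\lambda)$. Then $\lambda'=2-2/\gamma=(1-q)/(2-q)$, and both $\lambda$ and $\lambda'$ exceed $q$. The first sum in Theorem 1 is $O(T^\lambda)$ by (7). Splitting the second at $I=T^{\lambda q}$ bounds it by

$$I\,T^{(1-\lambda)\lambda'}+\sum_{i>I}(Ti^{-1/q})^{\lambda'}=O\big(T^{\lambda q+(1-\lambda)\lambda'}\big)=O(T^\lambda).$$

At $q=\lambda_*$, Theorem 1 gives $O(T^q\log T)$. Thus NosAdam-HH beats every mild schedule by a power of $T$ on each fixed problem $\mathcal Z_q$ with $q<1/2$. For example, when $p_i=i^{-5/2}$ it has the optimal regret $\Theta(T^{2/5})$, while AdaGrad and Adam have $\Omega(T^{5/11})$.

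## 6 Conclusions

Nostalgia can improve the convergence rate in a way that step sizes cannot imitate. For hyperharmonic weights the gain begins at $\gamma>1$, where $v_t$ stops estimating the second moment and instead records how early each feature appeared. The chance of a misleadingly early appearance limits the exponent to exactly $(3-\sqrt5)/2$, and random weights remove this limit.

Our results concern convex problems with stationary features, apart from Theorem 3(2), and we make no claim about deep networks. We have not determined the best nostalgic rate on an individual $\mathcal Z_q$ with $q<\lambda_*$, or the best power of the logarithm in Theorem 3.

# Appendix

## A Lower bounds for mild and nostalgic weights

In this appendix, $c$ and $C$ depend only on $q,\beta_1,\bar\alpha$. On problem (6),

$$v_t=\frac1{B_t}\sum_{k\le t}b_k\xi_k,\qquad r_T(p)=\frac p3\sum_{t\le T}\mathbb Ex_t.$$

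Put $A=1+\sum_{t<T}\alpha_t$. The most frequent feature forces $A$ to be small, and a small $A$ leaves rare features unlearned.

**Lemma 1.** $A\le C\,r_T(1)$.

*Proof.* For $p=1$ we have $v_t=1$. Choose $j\ge1$ with $\beta_1^j\le1/4$. With probability at least $3^{-j}$, the last $\min\{j,t\}$ signs up to time $t$ are all $-1$. On this event, $m_t=-(1-\beta_1^t)$ if $t\le j$, and $m_t\le-1+2\beta_1^j\le-1/2$ if $t>j$. In both cases

$$x_{t+1}\ge\min\{1,\alpha_t(1-\beta_1)/2\}\ge c\alpha_t.$$

Take expectations, sum over $t<T$, and use $x_1=1$. □

**Lemma 2.** *For $L$-mild weights, $r_T(p)\ge pT/6$ whenever $p\le1/(4L^3A^2)$.*

*Proof.* Fix $k$. Put $w_j=\min\{b_j,b_k\}/B_k$ for $j\le k$, and $Y=\sum_{j\le k}w_j\xi_j\le v_k$.

For $j<k$, condition on all indicators other than $\xi_j$ and $\xi_k$, and call their contribution $Y'$. The conditional mean of $\xi_k/Y$ is

$$\frac{p^2}{Y'+w_j+w_k}+\frac{p(1-p)}{Y'+w_k}.$$

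That of $\xi_j/Y$ is the same with $w_j$ in the last denominator. Since $w_j\le w_k$, we get $\mathbb E[\xi_k/Y]\le\mathbb E[\xi_j/Y]$. Hence

$$\Big(\sum_{j\le k}w_j\Big)\mathbb E[\xi_k/Y]\le\mathbb E\Big[\sum_{j\le k}w_j\xi_j/Y\Big]\le1.$$

The first condition in (5) gives $\mathbb E[\xi_k/v_k]\le L$. By Cauchy–Schwarz, $\mathbb E[\xi_k/\sqrt{v_k}]\le\sqrt{pL}$.

For $t\ge k$ we have $v_t\ge(B_k/B_t)v_k$. The second condition in (5) therefore gives

$$\mathbb E\frac{|m_t|}{\sqrt{v_t}}\le\sum_{k\le t}\beta_1^{t-k}\sqrt{B_t/B_k}\,\sqrt{pL}\le L^{3/2}\sqrt p.$$

Thus $\mathbb Ex_t\ge1-AL^{3/2}\sqrt p\ge1/2$ for all $t\le T$. □

**Lemma 3.** *Let the weights be nostalgic, let $n\in\{1,\dots,T\}$, and put $\Lambda=1+\log_2T$. There is an integer $\tau\in[1,n]$ such that, with $w=n/(2\Lambda\tau T)$,*

$$r_T(p)\ge\frac{p^2\tau T}{72\Lambda}\qquad\text{for all }\ p\le\min\Big\{\frac1{4\tau},\frac{\sqrt w}{2A}\Big\}.$$

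*Proof.* Condition (2) gives $b_k\le B_k/k$ and $B_n/B_T\ge n/T$.

At most $\Lambda$ dyadic blocks $[\tau,2\tau)\cap[1,n]$ cover $\{1,\dots,n\}$, so one of them has total weight at least $B_n/\Lambda$. Let $K$ be the set of its indices with $b_k\ge B_n/(2\Lambda\tau)$. Its other indices have total weight at most $B_n/(2\Lambda)$, and every index in the block has $b_k\le B_n/\tau$. Therefore

$$|K|\ge\frac\tau{2\Lambda},\qquad \frac{b_k}{B_T}\ge w\quad(k\in K).$$

For $k\in K$, let $E_k$ be the event that the feature first occurs at time $k$ and that $\epsilon_k=-1$. These events are disjoint. Since $kp\le1/2$, we have $\mathbb P(E_k)=(1-p)^{k-1}p/3\ge p/6$.

On $E_k$ we have $x_1=\dots=x_k=1$ and, for $k\le t\le T$,

$$v_t\ge w,\qquad \max\{m_t,0\}\le(1-\beta_1)\sum_{k<j\le t}\beta_1^{t-j}\xi_j.$$

The last expression has conditional mean at most $p$. Since $x_{t+1}\ge x_t-\alpha_t\max\{m_t,0\}/\sqrt w$, it follows that

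$$\mathbb E[x_t\mid E_k]\ge1-pA/\sqrt w\ge1/2\qquad(t\le T).$$

Summing over $k\in K$ gives $\mathbb Ex_t\ge p\tau/(24\Lambda)$, which proves the lemma. □

*Proof.* (**Proof of Theorem 2**) Since $p_1=1$, Lemma 1 gives $A\le CR_T$. For $0<u\le1$, keeping only the indices $\lceil u^{-q}\rceil\le i<2\lceil u^{-q}\rceil$ shows that

$$\sum_{i:\,p_i\le u}p_i^j\ge c\,u^{j-q}\qquad(j=1,2). \tag{8}$$

For part 1, Lemma 2 and (8) give $R_T\ge cT(L^3A^2)^{q-1}$. Hence $R_T^{3-2q}\ge cTL^{-3(1-q)}$. The claim follows because $L\ge1$ and $3(1-q)\le3-2q$.

For part 2, let $u$ be the minimum in Lemma 3. By (8),

$$R_T\ge c\,u^{2-q}\tau T/\Lambda.$$

If $u=1/(4\tau)$, then $\tau\le n$ gives $R_T\ge cTn^{q-1}/\Lambda$.

Otherwise $u=\sqrt w/(2A)$, and $w\le1$ gives $u^{2-q}\ge cwA^{q-2}$. Then $R_T\ge cnA^{q-2}/\Lambda^2$, so $R_T^{3-q}\ge cn/\Lambda^2$.

In both cases,

$$R_T\ge\frac c\Lambda\min\big\{Tn^{q-1},\ n^{1/(3-q)}\big\}.$$

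Take $n=\lfloor T^{(3-q)/(2-q)^2}\rfloor$. This is at most $T$, because $q\le\lambda_*$ implies $3-q\le(2-q)^2$. Since $1+(1-q)(3-q)=(2-q)^2$, both terms in the minimum are at least $cT^{1/(2-q)^2}$. □

## B Convergence of NosAdam on sparse features

We fix one coordinate and drop its index. Write

$$e_t=x_t-x^*,\qquad h_t=\Big(\sum_{k\le t}b_kg_k^2\Big)^{1/2},\qquad H_t=\frac{\sqrt{v_t}}{\alpha_t},\qquad Q=\sum_{t\le T}\frac{g_t^2}{H_t},$$

with $h_0=H_0=0$. The first lemma is deterministic. It lets us cap the inverse learning rate in the analysis and pay separately for the rounds in which the cap is exceeded.

**Lemma 4.** *Suppose that $H_t$ is non-decreasing, and let $0\le\tilde H_t\le H_t$ for $0\le t\le T$. Then*

$$\sum_{t\le T}g_te_t\le\frac12\sum_{t\le T}(\tilde H_t-\tilde H_{t-1})e_t^2+\frac{Q+D|m_T|}{1-\beta_1}+D\sum_{t\le T}|m_t|\mathbf 1\{\tilde H_t<H_t\}.$$

*Proof.* Suppose that $H_t>0$. Clipping is non-expansive, so $|e_t-e_{t+1}|\le|m_t|/H_t$ and

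$$m_te_t\le\frac{H_t}2(e_t^2-e_{t+1}^2)+\frac{m_t^2}{2H_t}.$$

Combine this with the bound $m_te_t\le D|m_t|$, using the weights $\tilde H_t/H_t$ and $1-\tilde H_t/H_t$:

$$m_te_t\le\frac{\tilde H_t}2(e_t^2-e_{t+1}^2)+\frac{m_t^2}{2H_t}+D|m_t|\mathbf 1\{\tilde H_t<H_t\}. \tag{9}$$

If $H_t=0$, then $m_t=0$ and (9) still holds.

Next, $g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$, so

$$\sum_{t\le T}g_te_t=\sum_{t\le T}m_te_t+\frac{\beta_1}{1-\beta_1}\Big(m_Te_T+\sum_{t<T}m_t(e_t-e_{t+1})\Big).$$

The term in parentheses is at most $D|m_T|+\sum_tm_t^2/H_t$. Jensen's inequality gives $m_t^2\le(1-\beta_1)\sum_{k\le t}\beta_1^{t-k}g_k^2$. As $H_t$ is non-decreasing, this yields $\sum_tm_t^2/H_t\le Q$. Summing (9) by parts completes the proof. □

**Remark:** For $b_t=1$ and $\alpha_t=\alpha/\sqrt t$ we have $H_t=h_t/\alpha$ and $Q\le2\alpha h_T$. Also $\mathbb Eh_T\le G\,\mathbb E(\sum_t\xi_t)^{1/2}\le G\phi_{1/2}(pT)$. Taking $\tilde H=H$ recovers the exponent $1/2$.

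In the next two lemmas we use schedule (3) and write $a=\gamma/2$, so that $H_t=t^ah_t/\alpha$. Comparison with an integral gives, for $0<\lambda<1$ and $U>0$,

$$\sum_{1\le t\le U}p\min\{1,(pt)^{\lambda-1}\}\le\phi_\lambda(pU)/\lambda. \tag{10}$$

**Lemma 5.** $\mathbb EQ\le C\phi_{1-a}(pT)$.

*Proof.* Since $h_t\ge\max\{t^{-a}|g_t|,h_{t-1}\}$,

$$\frac{g_t^2}{H_t}\le\alpha G\,\xi_t\min\Big\{1,\frac{Gt^{-a}}{h_{t-1}}\Big\},$$

where the minimum is $1$ if $h_{t-1}=0$. The minimum is independent of $\xi_t$.

Let $\tau$ be the first time at which $|g_\tau|\ge\sigma$, with the algorithm run indefinitely. By (A2), $\mathbb E\tau\le1/(\kappa p)$. If $\tau<t$, then $h_{t-1}\ge\sigma\tau^{-a}$, so the minimum is at most $(G/\sigma)(\tau/t)^a$. This also holds if $\tau\ge t$, because $\sigma\le G$. By Jensen's inequality,

$$\mathbb E[g_t^2/H_t]\le Cp\min\{1,(pt)^{-a}\}.$$

Now apply (10). □

**Lemma 6.** *Let $N=\sum_{t\le T}|m_t|\mathbf 1\{H_t>\mu pt\}$. Then*

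$$\mathbb EN\le C\phi_{2-2/\gamma}\big(\min\{pT,\ p^{-\gamma/(2-\gamma)}\}\big).$$

*Proof.* Put $Z=\sum_{k\ge1}k^{-\gamma}\xi_k$. Then $h_t^2\le G^2Z$ and $Z\le\gamma/(\gamma-1)$.

For any $u>0$, the probability of an occurrence at some time $k\le u$ is at most $pu$. The terms of $Z$ with $k>u$ have total mean at most $\frac\gamma{\gamma-1}pu^{1-\gamma}$. Markov's inequality with $u=z^{-1/\gamma}$ gives

$$\mathbb P(Z>z)\le Cpz^{-1/\gamma}\qquad(z>0). \tag{11}$$

If $H_t>\mu pt$ for some $t\ge k$, then

$$Z>z_k:=(\alpha\mu/G)^2p^2k^{2-\gamma}.$$

Inserting $|m_t|\le G(1-\beta_1)\sum_{k\le t}\beta_1^{t-k}\xi_k$ and exchanging the sums gives

$$N\le G\sum_{k\le T}\xi_k\mathbf 1\{Z>z_k\}.$$

Suppose that $pk\ge\sqrt2G/(\alpha\mu)$. Then $k^{-\gamma}\le z_k/2$. The variable $Z-k^{-\gamma}\xi_k$ is at most $Z$ and is independent of $\xi_k$. Hence (11) gives

$$\mathbb P(\xi_k=1,\ Z>z_k)\le p\,\mathbb P(Z>z_k/2)\le Cp(pk)^{1-2/\gamma}.$$

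This probability is also always at most $p$. So for every $k$ it is at most $Cp\min\{1,(pk)^{1-2/\gamma}\}$. Since $Z$ is bounded, it vanishes for $k>Cp^{-2/(2-\gamma)}$. Apply (10) with $\lambda=2-2/\gamma$, and use $\phi_\lambda(Cn)\le C\phi_\lambda(n)$ for $C\ge1$. □

*Proof.* (**Proof of Theorem 1**) Take $\tilde H_t=\min\{H_t,\mu pt\}$. We have $h_t-h_{t-1}\le t^{-2a}g_t^2/h_t$. Hence, for $t\ge2$,

$$\begin{aligned}
\tilde H_t&\le\min\{t^ah_{t-1}/\alpha,\ \mu pt\}+t^a(h_t-h_{t-1})/\alpha\\
&\le\frac t{t-1}\tilde H_{t-1}+\frac{g_t^2}{\alpha^2H_t}\\
&\le\tilde H_{t-1}+\mu p+\frac{g_t^2}{\alpha^2H_t}.
\end{aligned}$$

The final bound also holds for $t=1$, since $H_1=g_1^2/(\alpha^2H_1)$. Lemma 4 and $|e_t|\le D$ now give

$$\sum_{t\le T}g_te_t\le\frac{\mu p}2\sum_{t\le T}e_t^2+C\big(Q+|m_T|+N\big).$$

Sum over the coordinates and take expectations. By convexity, the left side is then at least $R_T$. By (A3), the first term on the right is at most $R_T/2$. Therefore

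$$R_T\le C\sum_i\mathbb E\big[Q_i+|m_{T,i}|+N_i\big].$$

Finally, $\mathbb E|m_{T,i}|\le Gp_i\le G\phi_{1-a}(p_iT)$, and Lemmas 5 and 6 bound the other terms. For $\gamma=\sqrt5-1$, both exponents equal $\lambda_*$. □

We turn to schedule (4). Here $H_t=h_t/\alpha$, $\omega_t\ge1/2$, and $\mathbb E\omega_t=\sum_jj^{-2}<2$.

**Lemma 7.** *Fix the losses. Suppose that the partial derivative is bounded by $G$ and vanishes identically in all but $n$ rounds. Then $\mathbb EQ\le C_0\alpha G\psi(n)$, where the expectation is over the weights and $C_0$ is absolute.*

*Proof.* Since $h_t\ge|g_t|/2$, we have $Q\le2\alpha Gn$. It remains to prove the logarithmic bound.

Let $Y_r=1/\max_{k\le r}\omega_k$ and $M=\max_{k\le r}J_k$. Then $Y_r\le M^22^{-M}$ and $\mathbb P(M\le j)\le e^{-r2^{-j}}$. Using $ye^{-y}\le2\min\{y,1/y\}$,

$$\mathbb EY_r\le\sum_{j\ge1}j^22^{-j}e^{-r2^{-j}}\le\frac2r\sum_{j\ge1}j^22^{-|j-\log_2r|}=O\Big(\frac{\log^2(8+r)}r\Big). \tag{12}$$

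For $l\ge0$, say that round $t$ has level $l$ if $2^{-l-1}G<|g_t|\le2^{-l}G$. The level of round $t$ is determined by $\omega_1,\dots,\omega_{t-1}$. So the values $\omega_t$ drawn in the successive rounds of level $l$, continued by fresh copies after the last such round, are i.i.d. with the original law.

Let $Y_r^{(l)}$ be the reciprocal of the largest of the first $r$ of these values. In the $r$-th round of level $l$ we have $h_t\ge2^{-l-1}G/Y_r^{(l)}$, and hence

$$g_t^2/H_t\le2^{1-l}\alpha G\,Y_r^{(l)}.$$

Each level has at most $n$ rounds. Summing over the levels gives $\mathbb EQ\le4\alpha G\sum_{r\le n}\mathbb EY_r$, and (12) completes the proof. □

*Proof.* (**Proof of Theorem 3**) We apply Lemma 4 with $\tilde H=H$.

For part 1, note that

$$h_t-h_{t-1}\le\xi_t\min\{G\omega_t,\ G^2\omega_t^2/h_{t-1}\}.$$

By dominated convergence, there is a constant $h_*>0$ with $\mathbb E\min\{G\omega_1,G^2\omega_1^2/h_*\}\le\alpha\mu$. The variables $\xi_t$ and $\omega_t$ are independent of each other and of $(e_t,h_{t-1})$. Therefore

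$$\mathbb E\big[(H_t-H_{t-1})e_t^2\big]\le\mu p\,\mathbb Ee_t^2+\frac{2GD^2}\alpha\,p\,\mathbb P(h_{t-1}<h_*). \tag{13}$$

Each round with $|g_t|\ge\sigma$ increases $h_t^2$ by at least $\sigma^2/4$. So at most $1+4h_*^2/\sigma^2$ such rounds have $h_{t-1}<h_*$. By (A2),

$$\kappa p\sum_{t\le T}\mathbb P(h_{t-1}<h_*)\le1+4h_*^2/\sigma^2.$$

The last term of (13) thus sums to at most $C\min\{1,pT\}\le C\psi(pT)$. If $\alpha\ge2G/\mu$, then $G\,\mathbb E\omega_1\le\alpha\mu$. In that case (13) holds without its last term, and (A2) is not used.

Conditioning on the data, Lemma 7 and the concavity of $\psi$ give $\mathbb EQ\le C\psi(pT)$. Also $\mathbb E|m_T|\le Gp\le G\psi(pT)$. Summing over the coordinates and using convexity and (A3), we obtain

$$R_T\le R_T/2+C\sum_i\psi(p_iT),$$

which proves part 1.

For part 2, let $x^*$ minimize $\sum_tf_t$ on $\mathcal F$. This point does not depend on the weights. Since $H_t-H_{t-1}\le G\omega_t/\alpha$ and $\omega_t$ is independent of $e_t$, we have $\mathbb E[(H_t-H_{t-1})e_t^2]\le\mu\,\mathbb Ee_t^2$. Strong convexity gives

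$$f_t(x_t)-f_t(x^*)\le\sum_i\Big(g_{t,i}e_{t,i}-\frac\mu2e_{t,i}^2\Big).$$

By Lemma 4, the expected regret is at most $\sum_i(\mathbb EQ_i+DG)/(1-\beta_1)$. Lemma 7 with $n=T$ finishes the proof. □
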